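\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{{\mathbb E}}
\newcommand{\BBP}{{\mathbb P}}
\newcommand{\RL}{{\mathbb R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Finite de Finetti bounds in high dimensions:\\
Water-filling and a phase transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gavalakis, Johnson and Kontoyiannis proved a dimension-free bound on the relative entropy between $k$ out of $n$ exchangeable random variables and a mixture of i.i.d.\ laws. We determine how far it can be improved for Gaussian vectors. For every jointly Gaussian exchangeable vector in $\RL^d$, and $k=o(n)$, the least error over all mixing measures is given to first order by a water-filling formula. In the worst Gaussian case, the dimension-free bound is multiplied by $d/2n$ when $d\leq n$, and by $1-n/2d$ when $d\geq n$. The same curve governs sampling from independent urns whose colour proportions are bounded below. For $k=2$, we also find the least error up to $o(1/n)$ for any number of independent finite-valued coordinates whose pair probabilities are bounded below.
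\end{abstract}

\section{Dimension in finite de Finetti theorems}

\noindent
{\bf Early bounds. }
An exchangeable vector of length $n$ need not be a mixture of independent and identically distributed (i.i.d.) vectors, but its short subvectors are close to such mixtures. Diaconis~\cite{D77} and Diaconis and Freedman~\cite{DF80} measured the error in total variation. For $k$ of the $n$ variables, its worst-case order is $k/n$ on a fixed finite alphabet and $k^2/n$ on an unrestricted one. Related results under orthogonal invariance, with mixtures of Gaussian laws, appear in~\cite{DF87,DEL92}.

\medskip

\noindent
{\bf Relative entropy. }
Information-theoretic versions were developed in~\cite{GK21,BGK}. On an alphabet of size $c$, Johnson, Gavalakis and Kontoyiannis~\cite{JGK} deduced from Stam's sampling inequality~\cite{Stam} a bound of order $ck^2/n^2$, for $k\leq n/2$. Song, Attiah and Yu~\cite{SAY} obtained a bound of order $k^2/n$ on all discrete alphabets, and Gavalakis, Johnson and Kontoyiannis~\cite{GJK} extended it to every measurable space. More recently, Ye, Bergh and Datta~\cite{YBD} proved a bound of order $ck/n$ in max-relative entropy.

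Less is known about lower bounds that hold for every mixing measure. Those of~\cite{DF80,SAY} concern a single urn, and the example showing that the bound of~\cite{GJK} is tight is a random permutation of $n$ symbols.

\medskip

\noindent
{\bf The role of the dimension. }
The bound of~\cite{GJK} is the same on $\RL^d$ for every $d$. When the $d$ coordinates are independent, we can instead approximate them one at a time, at a cost that is linear in $d$. At what dimension does the first approach take over, and can some other mixture beat both?

For jointly Gaussian vectors and $k=o(n)$, Theorem~\ref{t:gauss} gives the least error to first order. In the worst Gaussian case, it is the bound of~\cite{GJK} multiplied by $\phi(d/n)$, where,
\begin{equation}\label{e:phi}
\phi(\gamma):=\min_{0\leq s\leq 1}\Big\{s+\frac{\gamma}{2}(1-s)^2\Big\}
=\begin{cases}\gamma/2,&0\leq\gamma\leq1,\\ 1-1/(2\gamma),&\gamma\geq1.\end{cases}
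\end{equation}
Thus there is a phase transition at $d=n$. Below it, a single i.i.d.\ law is asymptotically optimal. Above it, the optimum is achieved by the empirical measure of a different, {\em longer} exchangeable vector. Section~\ref{s:finite} gives corresponding results on finite alphabets, for independent coordinates with probabilities bounded below. We are not aware of earlier results that identify this transition, or the least error when $d$ is comparable to $n$.

\section{Dimension-free bounds in relative entropy}

All spaces below are standard Borel, and logarithms are natural. For an exchangeable vector $X_1^n=(X_1,\ldots,X_n)$ with values in $S$, let $P_k$ be the law of $X_1^k$. For a probability measure $\mu$ on the set ${\cal M}(S)$ of laws on $S$, let $M_{k,\mu}=\int Q^k\,d\mu(Q)$. The {\em de Finetti error} is,
$$\Delta(P_k):=\inf_\mu D(P_k\|M_{k,\mu}).$$
By data processing, applying one measurable map to each $X_i$ cannot increase it. We write $M(f)$ for $\int f\,dM$, and,
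$$L_{n,k}:=\log\Big(\frac{n^k(n-k)!}{n!}\Big)=-\sum_{i=1}^{k-1}\log\Big(1-\frac in\Big).$$
The function $-\log(1-x)$ is convex and lies between $x$ and $x/(1-x)$, so for $2\leq k\leq n\leq m$,
\begin{equation}\label{e:L}
\frac1n\binom k2\leq L_{n,k}\leq\frac{1}{n-k+1}\binom k2,
\qquad L_{m,k}\leq\frac nm L_{n,k}.
\end{equation}

The following is the inequality established in the proof of~\cite[Theorem~7.2]{GJK}, which builds on~\cite{F77,SAY}.

\begin{theorem}[Gavalakis, Johnson and Kontoyiannis~\cite{GJK}]\label{t:GJK}
If $X_1^n$ is exchangeable and $\mu_n$ is the law of its empirical measure, then $M_{k,\mu_n}\geq e^{-L_{n,k}}P_k$ for all $k\leq n$. In particular,
$$\Delta(P_k)\leq D(P_k\|M_{k,\mu_n})\leq L_{n,k}.$$
\end{theorem}

\begin{theorem}[Song, Attiah and Yu~\cite{SAY}]
If $X_1^n$ is a uniformly random permutation of $n$ distinct symbols, then $\Delta(P_k)=L_{n,k}$ for $k<n$.
\end{theorem}

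The measure $M_{k,\mu_n}-e^{-L_{n,k}}P_k$ is carried by strings with a repeated entry. So $D(P_k\|M_{k,\mu_n})=L_{n,k}$ whenever the $X_i$ are almost surely distinct, and any improvement then needs another mixing measure.

\medskip

\noindent
{\bf Using a longer vector. }
Let $S=S_1\times\cdots\times S_d$ and view $X_1^n$ as an $n\times d$ array. We say it has {\em independent coordinates} if its columns are independent, and we write $P_k^j$ for the law of the first $k$ entries of column $j$.

\begin{lemma}\label{l:longer}
Suppose $X_1^n$ is exchangeable with independent coordinates. For each $j$, let $R^j$ be an exchangeable law on $S_j^m$. Then there is a mixing measure $\mu$ such that, for all $k\leq\min\{m,n\}$,
$$D(P_k\|M_{k,\mu})\leq L_{m,k}+\sum_{j=1}^dD(P^j_k\|R^j_k).$$
\end{lemma}

\begin{proof}
Apply Theorem~\ref{t:GJK} to the $m\times d$ array with independent columns of laws $R^j$. This gives $M_{k,\mu}\geq e^{-L_{m,k}}\prod_jR_k^j$, and relative entropy is additive over products.
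\end{proof}

\noindent
{\bf Water-filling. }
Balancing the two terms in Lemma~\ref{l:longer} will lead to the following quantity. For a finite list $\lambda=(\lambda_a)$ of nonnegative numbers, let,
\begin{equation}\label{e:W}
W(\lambda):=\min_{t\geq0}\Big\{t+\frac12\sum_a(\lambda_a-t)_+^2\Big\}.
\end{equation}
The minimum is attained at the {\em water level}, the smallest $t\geq0$ with $\sum_a(\lambda_a-t)_+\leq1$. This level is positive exactly when $\sum_a\lambda_a>1$. If the list consists of $N$ copies of $\epsilon$, then $W(\lambda)=\epsilon\,\phi(N\epsilon)$.

\section{Lower bounds for arbitrary mixing measures}

\noindent
{\bf Reduction to pairs. }
The first lemma uses the conditioning argument of Berta, Gavalakis and Kontoyiannis~\cite{BGK}, which comes from quantum information theory; see, e.g.,~\cite{BH}. Here it is applied conditionally on the mixing variable.

\begin{lemma}\label{l:chain}
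Let $X_1^n$ be exchangeable and $2\leq k\leq n$. Then $\Delta(P_k)\geq\binom k2\Delta(P_2)$. If, for $0\leq i\leq k-2$, the conditional law of $(X_{i+1},X_{i+2})$ given $X_1^i$ almost surely has de Finetti error at least $\beta_i$, then also,
$$\Delta(P_k)\geq\sum_{i=0}^{k-2}(k-1-i)\beta_i.$$
\end{lemma}

\begin{proof}
Fix $\mu$ with $D(P_k\|M_{k,\mu})<\infty$, and a symmetric version $h$ of $dP_k/dM_{k,\mu}$. Let $(U,X_1^k)$ have law $h(x)\,Q^k(dx)\,\mu(dQ)$. Then $X_1^k\sim P_k$, and $X_1^k$ is exchangeable given $U$. The relative entropy between this joint law and $Q^k(dx)\mu(dQ)$ equals $D(P_k\|M_{k,\mu})$. By the chain rule and conditional exchangeability,
\begin{align}
D(P_k\|M_{k,\mu})
&\geq\sum_{l=1}^{k-1}\E\, D\big(P_{X_{l+1}|U,X_1^l}\big\|U\big)
\geq\sum_{l=1}^{k-1}I(X_{l+1};X_1^l|U)\nonumber\\
&=\sum_{i=0}^{k-2}(k-1-i)\,I(X_{i+1};X_{i+2}|U,X_1^i).\label{e:chain}
\end{align}
Given $(U,X_1^i)$, the variables $X_{i+1}$ and $X_{i+2}$ have the same law. So each mutual information in~\eqref{e:chain} is an average relative entropy from i.i.d.\ laws. By joint convexity, averaging over $(U,X_1^i)$ shows that it is at least $\Delta(P_2)$. Averaging only over $U$, given $X_1^i$, shows that it is at least $\beta_i$.
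\end{proof}

\noindent
{\bf Test functions. }
For $f$ positive, bounded and bounded away from zero, the Donsker--Varadhan inequality gives,
\begin{equation}\label{e:DV}
D(P_2\|M_{2,\mu})\geq P_2(\log f)-\log M_{2,\mu}(f).
\end{equation}
Hence $\Delta(P_2)\geq P_2(\log f)$ whenever $Q^2(f)\leq1$ for all $Q$. Our basic choice is $f(x,y)=1-\langle v(x),v(y)\rangle$, for which $Q^2(f)=1-|Q(v)|^2$. This is the averaging behind the Plotkin bound in coding theory; see~\cite{ZBJ} for general forms. Keeping $f$ positive limits the length of $v$, and this limit is the source of the phase transition.

We will also use that, for $0<\eta<1$ and all real $z$,
\begin{equation}\label{e:log}
\log\max\{1+z,\eta\}\geq\Psi_\eta(z):=z-\frac{z^2}2-|z|^3-\frac{z^4}{\eta}.
\end{equation}
This is clear for $z\geq0$, and follows from the power series for $\eta-1\leq z<0$. It extends to smaller $z$ because $\Psi_\eta$ is increasing on $(-\infty,0]$.

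Recall that the {\em maximal correlation} of $(X,Y)$ is the supremum of the correlation between $F(X)$ and $G(Y)$ over square-integrable $F,G$. For a bivariate Gaussian it is the absolute value of the correlation~\cite{Geb}. For a vector of independent pairs it is the largest of their maximal correlations~\cite{Wit}.

\begin{proposition}\label{p:spec}
Let $(X,Y)\sim P_2$ be an exchangeable pair with independent coordinates, each of maximal correlation at most $\epsilon\in(0,1]$. Let $e_1,\ldots,e_N$ be orthonormal in $L^2(P_1)$. Suppose each $e_a$ depends on one coordinate, at most $K$ of them depend on any given coordinate, and,
$$\E[e_a(Y)|X]=-\lambda_ae_a(X),\qquad\lambda_a\geq0,\qquad\E[e_a(X)^8]\leq K.$$
Then, for a constant $C$ depending only on $K$:
$$\Delta(P_2)\geq(1-C\sqrt\epsilon)\,W(\lambda).$$
\end{proposition}

\begin{proof}
We may assume $\epsilon<1$, and we let $C$ change from line to line. The $e_a$ have mean zero, so $\lambda_a\leq\epsilon$. Let $t$ be the water level and put,
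$$\theta_a=(\lambda_a-t)_+,\qquad A=\sum_a\theta_a\lambda_a,\qquad B=\sum_a\theta_a^2.$$
We have $\sum_a\theta_a\leq1$, with equality if $t>0$. Therefore $A=B+t$ and,
\begin{equation}\label{e:AB}
B\leq A\leq\epsilon,\qquad W(\lambda)=A-B/2\geq A/2.
\end{equation}
Let $u=(\sqrt{\theta_a}\,e_a)_{a\leq N}$ and $Z=-\langle u(X),u(Y)\rangle$, so that $\E|u(X)|^2\leq1$ and $\E Z=A$.

We begin with moment bounds. Let $B_j$ be the part of $B$ coming from coordinate $j$. Both $|u(X)|^2$ and $Z$ are sums of independent terms, one per coordinate, and the $j$th term has $L^4$ norm at most $C\sqrt{B_j}$. Hence,
\begin{equation}\label{e:mom}
V:=\Var(|u(X)|^2)\leq CB,\qquad \E Z^4\leq C(A^4+B^2)\leq CA^2.
\end{equation}
The bound on the maximal correlation gives,
$$\E[e_a(X)e_b(X)e_a(Y)e_b(Y)]\leq{\bf 1}\{a=b\}+C\epsilon.$$
So the $j$th term of $Z$ has second moment at most $(1+C\epsilon)B_j$, and,
\begin{equation}\label{e:mom2}
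\E Z^2\leq A^2+(1+C\epsilon)B\leq B+C\epsilon A.
\end{equation}

Next we project $u$ onto the unit ball. Let $\chi=1/\max\{1,|u|\}$, $v=\chi u$ and $r=u-v$. Then,
$$0\leq1-\chi\leq|r|=(|u|-1)_+\leq\big||u|^2-\E|u(X)|^2\big|,$$
so $1-\chi$ and $|r|$ have second moments at most $V$. By the Cauchy--Schwarz inequality,
$$\E\langle r(X),u(Y)\rangle=-\sum_a\theta_a\lambda_a\E\big[(1-\chi(X))e_a(X)^2\big]\geq-CA\sqrt V.$$
By Bessel's inequality, $|\E r(X)|^2=\sum_a\theta_a(\E[(1-\chi(X))e_a(X)])^2\leq\epsilon V$. Applying the maximal correlation bound to each component of $r$,
$$\E\langle r(X),r(Y)\rangle\leq|\E r(X)|^2+\epsilon\,\E|r(X)|^2\leq2\epsilon V.$$
Thus $\widetilde Z=-\langle v(X),v(Y)\rangle$ satisfies $|\widetilde Z|\leq\min\{1,|Z|\}$ and,
$$\E\widetilde Z\geq A-CA\sqrt V-2\epsilon V\geq(1-C\sqrt\epsilon)A.$$

Finally, take $\eta=\sqrt\epsilon$ and $f(x,y)=1-(1-\eta)\langle v(x),v(y)\rangle$. Then $\eta\leq f\leq2$, and $Q^2(f)\leq1$ for all $Q$. By~\eqref{e:DV}--\eqref{e:mom2},
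$$\Delta(P_2)\geq(1-\eta)\E\widetilde Z-\frac12\E Z^2-\E|Z|^3-\frac1\eta\E Z^4
\geq A-\frac B2-C\sqrt\epsilon\,A,$$
and the claim follows from~\eqref{e:AB}.
\end{proof}

\section{New finite de Finetti bounds for Gaussian vectors}

Let $X_1^n$ be exchangeable and jointly Gaussian, with values in $\RL^d$. By passing to an affine subspace, we assume that $\Sigma=\Cov(X_1)$ is invertible. The matrix $\Gamma=\Cov(X_1,X_2)$ is symmetric. Let $\rho_1,\ldots,\rho_d$ be the eigenvalues of $\Sigma^{-1/2}\Gamma\Sigma^{-1/2}$, and set $\lambda_j=\max\{-\rho_j,0\}$. In this section $C$ is an absolute constant.

\begin{theorem}\label{t:gauss}
For every such $X_1^n$ there is a mixing measure $\mu$ such that, for all $2\leq k<n$:
$$\Big(1-\frac{C}{\sqrt n}\Big)\binom k2W(\lambda)
\leq\Delta(P_k)\leq D(P_k\|M_{k,\mu})
\leq\Big(\frac{n-1}{n-k}\Big)^2\binom k2W(\lambda).$$
The lower bound also holds for $k=n$.
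\end{theorem}

We always have $\lambda_j\leq1/(n-1)$, since $X_1+\cdots+X_n$ has a positive semidefinite covariance. Equality holds for all $j$, and so $W(\lambda)$ is largest, for the {\em centred Gaussian sample},
\begin{equation}\label{e:centred}
X_i=G_i-\frac1n\sum_{l=1}^nG_l,\qquad G_1,\ldots,G_n\ \mbox{i.i.d.}\ N(0,I_d).
\end{equation}

\begin{theorem}\label{t:centred}
Let $X_1^n$ be given by~\eqref{e:centred}. For all $d\geq1$ and $2\leq k\leq n$,
\begin{equation}\label{e:allk}
\Delta(P_k)\geq\Big(1-\frac C{\sqrt n}\Big)\phi(d/n)\,L_{n,k}.
\end{equation}
As $n\to\infty$, with $d$ and $k\geq2$ depending on $n$, the following hold.
\begin{itemize}
\item[(i)] If $k=o(n)$, then $\Delta(P_k)\sim\phi(d/n)L_{n,k}$.
\item[(ii)] If $\limsup k/n<1$, then $\Delta(P_k)\sim L_{n,k}$ if and only if $d/n\to\infty$.
\item[(iii)] If $d\leq n-k$ and $n-k\to\infty$, then $\Delta(P_k)\sim D(P_k\|(P_1)^k)$.
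\end{itemize}
\end{theorem}

The transition is also visible in the optimal mixtures themselves. Write $\cos(x,y)=\langle x,y\rangle/(|x||y|)$, taken to be zero if $x$ or $y$ is zero.

\begin{theorem}\label{t:collide}
Let $X_1^n$ be given by~\eqref{e:centred}, with $d/n\to\gamma\in(0,\infty)$. Suppose the mixing measures $\mu=\mu(n)$ satisfy $D(P_2\|M_{2,\mu})\sim\Delta(P_2)$. Then, for each fixed $0<s<1$,
$$n\,M_{2,\mu}\big(\{(x,y):\cos(x,y)>s\}\big)\to\Big(1-\frac1\gamma\Big)_+.$$
\end{theorem}

\noindent
{\bf Remarks. }
\begin{enumerate}
\item
Theorem~\ref{t:gauss} determines $\Delta(P_k)$ to first order whenever $k=o(n)$, uniformly in the dimension and the covariance. The lower bound covers all mixing measures, including those with non-Gaussian or singular components.
\item
In Theorem~\ref{t:centred}(i) with $d/n\to\gamma\in(0,\infty)$, the better of $(P_1)^k$ and the mixture of Theorem~\ref{t:GJK} has error asymptotic to $\min\{\gamma/2,1\}L_{n,k}$. This is optimal for $\gamma\leq1$ and suboptimal for every $\gamma>1$. The ratio of the optimum to it is smallest at $\gamma=2$, where it equals $3/4$.
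\item
For $\gamma>1$, our mixing measure is the law of the empirical measure of a rescaled centred Gaussian sample of size $m\sim n\gamma/(\gamma-1)$. Two draws from this empirical measure coincide with probability $1/m$. By Theorem~\ref{t:collide}, every asymptotically optimal mixture for pairs produces nearly parallel vectors with this same probability, to first order.
\item
We have not determined the exact constant when $k$ is proportional to $n$ and $n-k<d=O(n)$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:gauss}]
After an invertible affine map, we may assume that $\E X_1=0$, $\Sigma=I_d$ and $\Gamma$ is diagonal. The coordinates are then independent, and column $j$ consists of standard Gaussians with common correlation $\rho_j$.

For the lower bound, discard the coordinates with $\rho_j\geq0$. Apply Proposition~\ref{p:spec} to the rest, with $e_j(x)=x_j$ and $\epsilon=1/(n-1)$, and then apply Lemma~\ref{l:chain}.

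For the upper bound, let $N_\rho$ be the law of $k$ jointly Gaussian standard variables with common correlation $\rho$. Its covariance has eigenvalue $1+(k-1)\rho$ on the constant vectors, and $1-\rho$ on their orthogonal complement. Let $\kappa=(n-1)/(n-k)$ and $\psi(x)=x-1-\log x$, and note that $\psi(x)\leq(x-1)^2/(2\min\{x,1\})$. For $0\leq\tau\leq\sigma\leq1/(n-1)$ we have $1-(k-1)\sigma\geq1/\kappa$, and so,
\begin{align}
D(N_{-\sigma}\|N_{-\tau})
&=\frac12\psi\Big(\frac{1-(k-1)\sigma}{1-(k-1)\tau}\Big)+\frac{k-1}2\psi\Big(\frac{1+\sigma}{1+\tau}\Big)\nonumber\\
&\leq\frac{\kappa^2(k-1)^2+(k-1)}{4}(\sigma-\tau)^2
\leq\frac{\kappa^2}2\binom k2(\sigma-\tau)^2.\label{e:gaussD}
\end{align}
Given $m\geq n$, put $\tau=1/(m-1)$. There is an exchangeable Gaussian law $R^j$ on $\RL^m$ with standard marginals and correlation $\max\{\rho_j,-\tau\}$. Lemma~\ref{l:longer} and~\eqref{e:gaussD} yield,
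\begin{equation}\label{e:gaussUB}
D(P_k\|M_{k,\mu})\leq L_{m,k}+\frac{\kappa^2}2\binom k2\sum_{j}(\lambda_j-\tau)_+^2.
\end{equation}

Let $t$ be the water level. If $t>0$, then $t<1/(n-1)$, and we take $m=\lceil1/t\rceil\geq n$. Then $1/m\leq t\leq\tau$, and~\eqref{e:L} gives $L_{m,k}\leq\kappa\binom k2t$. The claim follows from~\eqref{e:gaussUB}.

If $t=0$, replace each $\rho_j$ by $\max\{\rho_j,0\}$. The resulting law is itself a mixture of i.i.d.\ Gaussian laws with a random mean, and the claim follows from~\eqref{e:gaussD} with $\tau=0$. In neither case does $\mu$ depend on $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:centred}]
Given $X_1^i$, with $i\leq n-2$, the remaining $n-i$ vectors are Gaussian and exchangeable, with nondegenerate marginals and a fixed sum. All their $\lambda_j$ therefore equal $1/(n-i-1)$. By Theorem~\ref{t:gauss}, Lemma~\ref{l:chain} applies with,
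\begin{equation}\label{e:beta}
\beta_i=\Big(1-\frac C{\sqrt{n-i}}\Big)_+\frac1{n-i-1}\,\phi\Big(\frac d{n-i-1}\Big).
\end{equation}
Let $w_i=(k-1-i)/(n-1-i)$ for $0\leq i\leq k-2$, and $w_i=0$ for $k-1\leq i\leq n-1$. These weights are nonincreasing, so Chebyshev's sum inequality gives,
$$\sum_i\frac{w_i}{\sqrt{n-i}}\leq\Big(\sum_iw_i\Big)\frac1n\sum_{l=1}^n\frac1{\sqrt l}\leq\frac2{\sqrt n}\sum_iw_i.$$
As $\phi$ is increasing, $\Delta(P_k)\geq(1-2C/\sqrt n)_+\,\phi(d/n)\sum_iw_i$. This proves~\eqref{e:allk}, because,
$$\sum_iw_i\geq\sum_{i=0}^{k-2}(k-1-i)\log\frac{n-i}{n-i-1}=L_{n,k}.$$

Part (i) follows from Theorem~\ref{t:gauss} and~\eqref{e:L}. Indeed, $\phi$ is concave and $\phi(0)=0$, so $\phi(d/(n-1))/\phi(d/n)$ lies between $1$ and $n/(n-1)$.

In part (ii), sufficiency follows from~\eqref{e:allk} and Theorem~\ref{t:GJK}. For necessity, suppose $d\leq bn$ and $k\leq\alpha n$ along a subsequence, with $\alpha<1$. Taking $m=\lceil(1+\eta)n\rceil$ in~\eqref{e:gaussUB} and using~\eqref{e:L}, along that subsequence,
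$$\limsup\frac{\Delta(P_k)}{L_{n,k}}\leq\frac1{1+\eta}+\frac{b\eta^2}{2(1-\alpha)^2},$$
which is less than $1$ for small $\eta>0$.

For part (iii), the chain rule gives, as in~\eqref{e:chain},
$$D(P_k\|(P_1)^k)=-\frac d2\sum_{i=0}^{k-2}(k-1-i)\log\Big(1-\frac1{(n-i-1)^2}\Big).$$
Here $d\leq n-i-1$, so~\eqref{e:beta} gives $\beta_i\sim d/(2(n-i-1)^2)$, uniformly in $i\leq k-2$. The lower bound of Lemma~\ref{l:chain} is thus asymptotic to $D(P_k\|(P_1)^k)$, which is itself an upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:collide}]
Let $\epsilon=1/(n-1)$, and let $T$ be the cotangent of the angle between $X_1$ and $X_2$. After rescaling, $X_2=-\epsilon X_1+\sqrt{1-\epsilon^2}\,G$, with $X_1$ and $G$ independent $N(0,I_d)$. Splitting $G$ along $X_1$ and its orthogonal complement shows that $T$ has the law of,
$$\frac{\xi-\epsilon(1-\epsilon^2)^{-1/2}\chi_d}{\chi_{d-1}},$$
where $\xi$ is standard Gaussian, $\chi_l^2$ is chi-squared with $l$ degrees of freedom, and the three variables are independent. Hence $n\E T\to-1$, $n\E T^2\to1/\gamma$ and $n\E|T|^3\to0$.

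Fix $0\leq a<1/s$ and $b>a-1$, and let,
$$f(x,y)=1-a\cos(x,y)+b\,{\bf 1}\{\cos(x,y)>s\}.$$
Then $\log f(X_1,X_2)$ is a bounded function of $T$, equal to $-aT-a^2T^2/2+O(|T|^3)$ near zero and hence everywhere. So $nP_2(\log f)\to a-a^2/(2\gamma)$.

Let $p_n$ be the probability in the statement. Since $\cos(x,y)$ is an inner product, $M_{2,\mu}(f)\leq1+bp_n$. By~\eqref{e:DV} and Theorem~\ref{t:centred}(i),
$$a-\frac{a^2}{2\gamma}-b\,np_n\leq\phi(\gamma)+o(1).$$
The choice $a=0$, $b=-1/2$ shows that $np_n$ is bounded. Let $p$ be a limit point of $np_n$. Letting $b\downarrow a-1$,
$$a-\frac{a^2}{2\gamma}+(1-a)p\leq\phi(\gamma),\qquad0\leq a<1/s.$$
If $\gamma<1$, taking $a=\gamma$ gives $p=0$. If $\gamma\geq1$, equality holds at the interior point $a=1$. The derivative in $a$ must vanish there, so $p=1-1/\gamma$.
\end{proof}

\section{New finite de Finetti bounds on finite alphabets}\label{s:finite}

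In this section $C$ depends only on the parameter $\delta>0$, and in particular not on $d$. The first result shows that $\phi$ also governs sampling without replacement.

\begin{theorem}\label{t:urns}
Consider $d$ urns of $n$ balls each. Urn $j$ contains $c_j\geq2$ colours, with at least $\delta n$ balls of each colour. Let the columns of $X_1^n$ be independent uniformly random orderings of these urns, and put $\nu=\sum_j(c_j-1)$. Then, for $2\leq k\leq\delta n/2$:
$$\bigg|\frac{\Delta(P_k)}{\phi(\nu/n)L_{n,k}}-1\bigg|\leq C\sqrt{\frac kn}.$$
\end{theorem}

For pairs, the columns can be much more general. Call the law of a pair {\em $m$-extendible} if it is the law of the first two entries of an exchangeable vector of length $m$. Let $D_m(P)$ be the infimum of $D(P\|R)$ over $m$-extendible $R$.

\begin{theorem}\label{t:pairs}
Let $X_1^n$, $n\geq2$, be exchangeable with $d$ independent finite-valued coordinates. Suppose $P_2^j(x,y)\geq\delta$ for all $j$ and all $x,y\in S_j$. Then,
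$$F^*-\frac{C\sqrt{\log n}}{n^{3/2}}\leq\Delta(P_2)\leq F^*,
\quad\mbox{where}\quad
F^*:=\inf_{m\geq2}\Big\{L_{m,2}+\sum_{j=1}^dD_m(P_2^j)\Big\}.$$
\end{theorem}

\noindent
{\bf Remarks. }
\begin{enumerate}
\item
The alphabet in Theorem~\ref{t:urns} has at least $2^d$ letters. Near the transition, the alphabet-dependent bounds of~\cite{JGK,YBD} therefore give no information when applied to $X_1^n$ directly.
\item
The error term in Theorem~\ref{t:pairs} is negligible next to $L_{n,2}\sim1/n$. So, in that setting, every first-order improvement of Theorem~\ref{t:GJK} can be achieved by applying it to a longer vector with independent coordinates.
\item
The definition of $\Delta(P_2)$ involves all mixtures on an alphabet of size exponential in $d$. In $F^*$, the coordinates interact only through the integer $m$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{t:urns}]
Put $\gamma=\nu/n$. Within one urn, every mean-zero function $e$ satisfies $\E[e(X_2)|X_1]=-e(X_1)/(n-1)$. So the maximal correlation is $1/(n-1)$, and there are $c_j-1\leq1/\delta$ orthonormal such functions, each bounded by $\delta^{-1/2}$. Proposition~\ref{p:spec} and Lemma~\ref{l:chain} give,
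$$\Delta(P_k)\geq\Big(1-\frac C{\sqrt n}\Big)\binom k2\frac{\phi(\gamma)}{n},$$
and the lower bound follows from~\eqref{e:L}.

For the upper bound, fix $m\geq n$ and an urn $j$, with colour proportions $p=(p_a)$. By Lemma~\ref{l:round}(i) there is a random urn of $m$ balls whose counts satisfy $\E\ell_a=mp_a$ and $\ell_a\in\{\lfloor mp_a\rfloor,\lceil mp_a\rceil\}$. Note that $\ell_a\geq np_a$. Let $R^j$ be the law of a uniformly random ordering of this urn.

Suppose the first $i<k$ draws have counts $s=(s_a)$. Under $P^j_k$ and $R_k^j$, respectively, the next draw has colour $a$ with probability,
$$q_a=p_a-\frac{s_a-ip_a}{n-i},\qquad
q_a'=p_a-\frac{s_a-ip_a}{m-i}+\frac{\xi_a}{m-i},$$
where $\xi_a$ is the posterior mean of $\ell_a-mp_a$. Given $(\ell_a)$, the likelihood of the draws is proportional to $\prod_a\ell_a(\ell_a-1)\cdots(\ell_a-s_a+1)$. Each of these $i$ factors is at least $\delta n/2$, and varies by at most one over the possible urns. The likelihood thus varies by a factor of at most $1+Ci/n$, and so $|\xi_a|\leq Ci/n$.

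Both $q_a$ and $q'_a$ are at least $p_a-k/n\geq p_a/2$. With $\|x\|^2=\sum_ax_a^2/p_a$, Taylor's theorem gives $D(q\|q')\leq\frac12(1+Ck/n)\|q-q'\|^2$. The hypergeometric variance formula gives $\E\|s-ip\|^2\leq i(c_j-1)$ under $P_k^j$. By Minkowski's inequality,
$$\big(\E\|q-q'\|^2\big)^{1/2}\leq\sqrt{i(c_j-1)}\,\Big(\frac1n-\frac1m+\frac{Ck}{n^2}\Big).$$
Summing over $i$ by the chain rule,
$$D(P_k^j\|R_k^j)\leq\binom k2\frac{c_j-1}{2n^2}\Big[\Big(1-\frac nm\Big)^2+\frac{Ck}n\Big].$$
Lemma~\ref{l:longer} and~\eqref{e:L} now give, for every $m\geq n$,
$$\frac{\Delta(P_k)}{L_{n,k}}\leq\frac nm+\frac\gamma2\Big(1-\frac nm\Big)^2+\frac{C\gamma k}n.$$
If $\gamma\leq1$, let $m\to\infty$. Otherwise, choose $m$ with $n/m$ within $1/n$ of $1-1/\gamma$. In both cases $\Delta(P_k)/L_{n,k}\leq\phi(\gamma)+C\gamma k/n$. This proves the upper bound when $\gamma\leq\sqrt{n/k}$, because $\gamma/\phi(\gamma)\leq2\max\{1,\gamma\}$. For larger $\gamma$ we have $\phi(\gamma)\geq1-\frac12\sqrt{k/n}$, and Theorem~\ref{t:GJK} suffices.
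\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:pairs}]
The upper bound is Lemma~\ref{l:longer}. Since $F^*\leq L_{n,2}\leq\log2$, we may assume that $n$ is large in terms of $\delta$. We drop the subscript from $P^j_2$.

For a symmetric probability mass function (p.m.f.) $R$ on $S_j^2$, let $JR$ be the p.m.f.\ on the diagonal with the same marginals, and extend $J$ linearly. Put,
$$R[t]:=(1-t)R+tJR.$$
If $R$ is the pair law of an exchangeable vector of length $m$, then $R[1/m]$ is the law of two draws with replacement from that vector.

\smallskip
\noindent{\em Step 1: A quadratic problem.}
Let ${\cal C}_j$ be the compact convex set of i.i.d.\ mixtures on $S_j^2$. Let $\|z\|_j^2=\sum_{x,y}z(x,y)^2/P^j(x,y)$, and define,
$$h_j(t)=\frac12\min_{M\in{\cal C}_j}\|M-P^j[t]\|_j^2,\qquad F(t)=t+\sum_jh_j(t).$$
These functions are convex and continuously differentiable. As $P^j[1/n]\in{\cal C}_j$, we have $F(1/n)=1/n$ and $F'(1/n)=1$. From now on, let $t$ minimise $F$ on $[0,1/n]$, and write $H=\sum_jh_j(t)$. Then,
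\begin{equation}\label{e:KKT}
F(t)=t+H\leq1/n,\qquad F'(t)\geq0,\qquad tF'(t)=0.
\end{equation}
Let $M^j$ be the point of ${\cal C}_j$ nearest to $P^j[t]$.

\smallskip
\noindent{\em Step 2: $F^*\leq F(t)+C/n^2$.}
Define $R^j$ by $(1-t)R^j=M^j-tJM^j$. Then $R^j[t]=M^j$ and,
$$(1-t)(R^j-P^j)=(M^j-P^j[t])-tJ(M^j-P^j[t]).$$
So $\|R^j-P^j\|_j^2\leq(1+C/n)\,2h_j(t)$. Also $2h_j(t)\leq\|P^j[1/n]-P^j[t]\|_j^2\leq C/n^2$. Therefore $R^j$ and $M^j$ are p.m.f.s with entries at least $\delta/2$, and Taylor's theorem gives $D(P^j\|R^j)\leq(1+C/n)h_j(t)$.

Let $K$ be the constant of Lemma~\ref{l:round}(ii) for $\delta/2$, and take $m=\lfloor(t+9K/n^2)^{-1}\rfloor$. For large $n$ we have $m\geq n/3\geq K$, and hence $1/m-t\geq K/m^2$. By that lemma, each $R^j$ is $m$-extendible. Since $L_{m,2}\leq1/(m-1)\leq t+C/n^2$, the claim follows.

\smallskip
\noindent{\em Step 3: A test function.}
Let $g_j=(M^j-P^j[t])/P^j$. Then,
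$$P^j(g_j)=0,\qquad P^j(g_j^2)=2h_j(t),\qquad (JP^j)(g_j)=-h_j'(t).$$
Since $M^j$ is the nearest point, every $M\in{\cal C}_j$ satisfies,
$$M(g_j)\geq M^j(g_j)=2h_j(t)-th_j'(t).$$
Put $g(x,y)=\sum_jg_j(x_j,y_j)$ and $b=t+2H\leq2/n$. By~\eqref{e:KKT},
\begin{equation}\label{e:g}
Q^2(g)\geq b\ \mbox{ for all }Q,\qquad\E g(X_1,X_1)\leq1,\qquad\sum_j\max|g_j|^2\leq\frac2{\delta n}.
\end{equation}
Let $\eta=\sqrt{8\log n/(\delta n)}$, which is less than $1/2$ for large $n$, and let $f=1+(1-2\eta)(b-g)$. Then $Q^2(f)\leq1$ for all $Q$, and $\E f(X_1,X_1)\geq2\eta$. By Hoeffding's inequality, the set $E=\{x:f(x,x)\geq\eta\}$ satisfies,
$$\BBP(X_1\notin E)\leq e^{-\eta^2\delta n/4}=n^{-2}.$$

The function $f$ may take negative values. So let $\tilde f=\max\{f,\eta\}$ on $E\times E$, and $\tilde f=\eta$ elsewhere. We show that $Q^2(\tilde f)\leq1$ for all $Q$, using the mass-shifting argument of Motzkin and Straus~\cite{MS}.

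Choose a maximiser $Q$ of $Q^2(\tilde f)$ with the smallest support. Suppose two distinct points $x,y$ of the support have $\tilde f(x,y)=\eta$. Then $\tilde f(x,x)+\tilde f(y,y)-2\tilde f(x,y)\geq0$, so $Q^2(\tilde f)$ is a convex function of the mass moved from $x$ to $y$. One of the two points could then be emptied without lowering it, a contradiction. Consequently, either $Q$ is a point mass outside $E$, and $Q^2(\tilde f)=\eta$, or $\tilde f=f$ on the support of $Q^2$. In both cases $Q^2(\tilde f)\leq1$.

\smallskip
\noindent{\em Step 4: Conclusion.}
The variable $g(X_1,X_2)$ is a sum of independent centred terms. It has variance $2H$ and, by~\eqref{e:g}, fourth moment at most $C/n^2$. Using~\eqref{e:DV}, \eqref{e:log} and $\Psi_\eta\leq1/2$,
\begin{align*}
\Delta(P_2)\geq P_2(\log\tilde f)
&\geq\E\Psi_\eta\big(f(X_1,X_2)-1\big)-\frac2{n^2}\Big(\frac12+\log\frac1\eta\Big)\\
&\geq(1-2\eta)b-\frac{b^2+2H}2-\frac C{n^{3/2}}-\frac C{n^2\eta}\\
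&\geq F(t)-\frac{C\eta}n.
\end{align*}
Together with Step 2, this proves the theorem.
\end{proof}

\appendix
\section{Appendix}

An {\em $m$-type} is a p.m.f.\ whose values are multiples of $1/m$. The first part of the next lemma is the classical device of systematic sampling. The notation in the second part is from the proof of Theorem~\ref{t:pairs}.

\begin{lemma}\label{l:round}
Let $S$ be a finite set.
\begin{itemize}
\item[(i)] For every p.m.f.\ $Q$ on $S$ there is a random $m$-type $\hat Q$ such that $\E\hat Q=Q$ and $m\hat Q(x)\in\{\lfloor mQ(x)\rfloor,\lceil mQ(x)\rceil\}$ for all $x$.
\item[(ii)] Let $R$ be a symmetric p.m.f.\ on $S^2$ and $t\geq0$. Suppose $M=R[t]$ is an i.i.d.\ mixture with all entries at least $\delta$, and let $K=6/\delta^3$. If $m\geq K$ and $1/m-t\geq K/m^2$, then $R$ is $m$-extendible.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), cut $[0,m)$ into half-open intervals of lengths $mQ(x)$. With $U$ uniform on $[0,1)$, let $m\hat Q(x)$ count the points of $U+{\mathbb Z}$ in the interval for $x$.

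For (ii), suppose first that $R[1/m]$ is a mixture of laws $Q^2$ with each $Q$ an $m$-type. A random ordering of the corresponding random urn has a pair law $R'$ with $R'[1/m]=R[1/m]$. Comparing marginals gives $JR'=JR$, so $R'=R$ and we are done.

Otherwise, by separation, there is a symmetric $g$ with $\max|g|=1$, such that $R[1/m](g)<0$ and $Q^2(g)\geq0$ for every $m$-type $Q$. In particular, $g(x,x)\geq0$ for all $x$. For an arbitrary p.m.f.\ $Q$, part (i) gives,
\begin{equation}\label{e:almost}
Q^2(g)=\E\,\hat Q^2(g)-\E\,(\hat Q-Q)^{\otimes2}(g)\geq-\frac{|S|^2}{m^2}\geq-\frac1{\delta m^2},
\end{equation}
and so the same lower bound holds for $M(g)$.

Now $R[1/m]=(1-\epsilon)M+\epsilon JM$, where $\epsilon=(1/m-t)/(1-t)\in[K/m^2,1)$. It follows that $M(g)<0$ and $(JM)(g)\leq1/(\delta K)$. Hence $g(x,x)\leq1/(\delta^2K)$ for every $x$. Applying~\eqref{e:almost} to the uniform p.m.f.\ on two points $x\neq y$,
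$$g(x,y)\geq-\frac1{\delta^2K}-\frac2{\delta m^2}\geq-\frac3{\delta^2K}=-\frac\delta2.$$
So some entry of $g$ equals $1$, and $M(g)\geq\delta-\delta/2>0$. This is a contradiction.
\end{proof}

\end{document}
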